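\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\wM}{\widetilde{M}}
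\newcommand{\hZ}{\widehat{Z}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hpi}{\widehat{\pi}}

\begin{document}

\title{Crossover Sampler: Mixing Proportions in Polynomial Time\\ under an Area Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Diffusion-PINN Sampler starts from collocation points that visit the modes of a target in the wrong proportions, and uses the unnormalized density to repair these proportions.
We prove that such a repair is possible in polynomial time for every target that obeys an \emph{area law}: across the cuts of a given binary tree on the $d$ coordinates, the pointwise mutual information is $O(\log d)$ with high probability.
The target may have exponentially many isolated modes.
Apart from the collocation points and a crude one-dimensional proposal for each coordinate, our \emph{Crossover Sampler} uses only density evaluations.
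It needs no smoothness, isoperimetry or parametric model, and the collocation distribution may be unknown and exponentially far from the target.
The algorithm produces samples, mixing proportions and the normalizing constant.
It also solves the log-density Fokker--Planck equation, for both the value and the score, at typical points of any noise level.
The number of collocation points is optimal up to a logarithmic factor.
The class contains the Gaussian-mixture, Rings, Funnel and Double-well benchmarks in every dimension, as well as hidden Markov models, and it is closed under products, mixtures and bounded perturbations.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider a density $\pi=\mu/Z$ on $\R^d$, where $\mu$ can be evaluated and $Z$ is unknown.
When $\pi$ has isolated modes, a sampler must locate them and must also weigh them.
Short runs of a local Markov chain often do the first job.
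They fail at the second, since the fraction of runs that end in a mode reflects its basin of attraction and not its mass.
Recovering the weights in high dimension is regarded as an open challenge even when the modes have been located \citep{grenioux2025}.

\citet{shi2024} proposed a way to separate the two jobs.
Their Diffusion-PINN Sampler (DPS) draws collocation points from a distribution $\nu$ produced by short Langevin runs.
It then trains a physics-informed neural network (PINN) on the Fokker--Planck equation (FPE) for the log-density of the noised target.
They bound the sampling error in terms of the PINN residual and the density ratio between $\pi$ and $\nu$ along the noising process, and they recover accurate weights on four benchmarks.
This guarantee is conditional.
It does not say when a small residual can be reached, and the density ratio is typically exponential in $d$ once there are many modes.
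Guarantees for other samplers that use such advice have a cost that grows with the number of modes, and they require each mode to mix rapidly \citep{koehler2025,lee2025}.
The question behind DPS therefore remains: \emph{for which targets do wrongly weighted samples and density evaluations suffice for sampling in polynomial time?}

We give an answer that does not count modes.
The four benchmarks of \citet{shi2024} look unrelated: a Gaussian mixture, concentric rings, a funnel, and a product of double wells.
They have one feature in common, which persists in every dimension.
If the coordinates are cut into two groups, the groups share only $O(\log d)$ nats of information.
We show that this feature is sufficient.
Suppose that the pointwise mutual information across the cuts of a binary tree is at most $\log K$ with high probability, that $\nu$ covers the boundary of each cut up to a factor $R$, and that each single coordinate has a proposal that is accurate up to a factor $K$.
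Then $\widetilde O(KR)$ collocation points and $\operatorname{poly}(d,K,R,1/\eps)$ evaluations give a sample, the mixing proportions and $Z$, all to accuracy $\eps$ (Theorem~\ref{thm:main}).
The same collocation points give the solution of the log-density FPE and its gradient (Theorem~\ref{thm:fpe}).
Polynomial dependence on $K$ and $R$ is unavoidable (Theorem~\ref{thm:lower}).

The algorithm uses a collocation point only as a set of boundary conditions into which new blocks of coordinates are inserted.
The resulting conditional densities have unknown normalizing constants, and some of these cannot be estimated accurately.
The main point of the analysis is that this does not matter.
Underestimates are harmless by construction, and overestimates are rare by unbiasedness.
As a result, errors add over the tree and do not multiply (Theorem~\ref{thm:fixed}).

\section{Related Works}

Solving the log-density FPE with a PINN was proposed by \citet{sun2024} and \citet{shi2024}, and \citet{huang2024} estimate the same drift by Monte Carlo.
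\citet{vacher2025} obtain polynomial query complexity for multimodal targets in fixed dimension.
In high dimension, \citet{ge2018} treat mixtures of translates of one log-concave density.
\citet{koehler2025} treat mixtures of rapidly mixing components, given samples from the target itself.
\citet{lee2025} need only one warm start per mode, under an assumption on tilted components.
These three bounds are polynomial in the number of components, which is $2^d$ for a product of $d$ double wells.

Our algorithm is an instance of divide-and-conquer sequential Monte Carlo \citep{lindsten2017,kuntz2024}.
In that framework the user supplies intermediate targets, ideally the unavailable marginals of $\pi$.
Likewise, the backtracking samplers of \citet{sinclair1989} and \citet{rohatgi2025} assume that approximate marginals are given.
Our contribution is a way to build adequate intermediate targets from a black box, together with a proof that an area law makes them work.
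Several ingredients are borrowed.
Exchanging blocks between configurations is the crossover move of evolutionary Monte Carlo \citep{liang2000}, and it underlies the estimator of \citet{perrakis2014}.
Our resampling weights are a form of the balance heuristic \citep{veach1995}, and telescoping over resampling steps is standard for particle methods \citep{delmoral2004}.
\citet{arenas2021a,arenas2021b} count the words and trees accepted by an automaton by passing sample sets from small subproblems to large ones.
Their algorithms need a description of the automaton.

A stronger way of limiting dependence across cuts is low rank.
Tensor-train cross approximation \citep{oseledets2010} also evaluates recombined points, and it has been used for sampling \citep{dolgov2020}.
The error bounds of \citet{savostyanov2014} and \citet{qin2022} depend on the conditioning of the pivots and are not in total variation.
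\citet{kakade2023} and \citet{liu2025} learn low-rank distributions from conditional probabilities or conditional samples, which are the objects we have to compute.
An area law is implied by low rank but is much weaker, and we never fit a model of $\pi$.
The name comes from statistical physics \citep{wolf2008}, where area laws also lead to efficient algorithms for explicitly given one-dimensional quantum systems \citep{landau2015}.

\section{Background}

\paragraph{Notations.}
Throughout, $d\ges2$ and $\mu:\R^d\to(0,\infty)$ is measurable with $Z=\int\mu<\infty$.
We identify measures with their densities and write $M(f)=\int f\rd M$.
The norm $\|\cdot\|$ is Euclidean, and $\widetilde O$ hides powers of $\log(d/\eps)$.
For a block $J\subset[d]$, the point with $x_J=v$ and $x_{J^c}=z$ is written $(v,z)$, and $\pi_J$ is the marginal density of $x_J$.
Conditional densities are defined at every $z$ by
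\[
Z_J(z):=\int\mu(v,z)\rd v,\qquad \pi(v\mid z):=\frac{\mu(v,z)}{Z_J(z)},
\]
with $\pi(v\mid z)=0$ if $Z_J(z)=\infty$.
We count evaluations of $\mu$ and arithmetic operations on real numbers.
Sampling from or normalizing a known one-dimensional density has unit cost.

\paragraph{Dimension trees and cut information.}
A \emph{dimension tree} $\cT$ is a rooted binary tree of blocks.
Its root is $[d]$, its leaves are the singletons, and every non-leaf is the disjoint union of its two children.
The $d-2$ nodes that are neither the root nor a leaf are called \emph{inner}.
One example has the inner nodes $\{1,\dots,j\}$ for $1<j<d$.
The \emph{pointwise mutual information} across the cut $(J,J^c)$ is
\[
\iota_J(x):=\log\frac{\pi(x_J\mid x_{J^c})}{\pi_J(x_J)}.
\]
Its mean under $\pi$ is the Shannon mutual information.
The quantity $\log\E_\pi e^{\iota_J}$ is the R\'enyi divergence of order two of $\pi$ from $\pi_J\otimes\pi_{J^c}$.

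\paragraph{Log-density Fokker--Planck equation.}
The forward process $\mathrm{d}x_t=-\frac12x_t\rd t+\mathrm{d}B_t$ has the transition density $k_t(y\mid x)=\cN(y;\alpha_tx,\sigma_t^2I_d)$, where $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$.
Let $p_t$ be the density of $x_t$ when $x_0\sim\pi$.
The function
\[
u_t^*(y):=\log\int\mu(x)k_t(y\mid x)\rd x=\log p_t(y)+\log Z
\]
solves the log-density FPE \citep{lai2023}
\begin{equation}\label{eq:fpe}
\partial_tu_t=\tfrac12\Delta u_t+\tfrac12\|\nabla u_t\|^2+\tfrac12\,y\cdot\nabla u_t+\tfrac d2,\qquad u_0=\log\mu.
\end{equation}
Its gradient is the score that drives the reverse diffusion.
DPS trains a network to approximate $u^*$.

\section{Crossover Sampler}

We are given independent collocation points $\xi^1,\dots,\xi^n\sim\nu$.
The density of $\nu$ is not available, and it need not exist.

\subsection{Failure of Reweighting}

One might try to assign the right weights to the collocation points and then move each point within its mode.
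With many modes this fails, however the weights are chosen.

\begin{example}\label{ex:fail}
Let $\pi=\big(0.2\,\cN(-5,1)+0.8\,\cN(5,1)\big)^{\otimes d}$ and $\nu=\big(0.5\,\cN(-5,1)+0.5\,\cN(5,1)\big)^{\otimes d}$.
If a random point $\hX$ always lies in the same orthant as one of $\xi^1,\dots,\xi^n$, then
\[
\TV(\pi,\Law(\hX))\ges1-(n+1)e^{-0.04d}.
\]
\end{example}

Indeed, by Hoeffding's inequality, the event that at least $0.65d$ coordinates are positive has $\nu$-probability at most $e^{-0.04d}$ and $\pi$-probability at least $1-e^{-0.04d}$.
A sampler must therefore reach modes that no collocation point has visited.
This is easy if the target is known to be a product.
We want to do it without being told how the coordinates depend on each other.

\subsection{Building Intermediate Targets by Crossover}

\paragraph{Collocation points as boundary conditions.}
We assemble configurations from the leaves of $\cT$ to the root.
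At a node $J$ we would like to keep a population distributed as $\pi_J$, but this marginal cannot be evaluated.
In its place we use the average of the conditionals at the collocation points,
\begin{equation}\label{eq:rho}
\rho_J(v):=\frac1n\sum_{a=1}^n\pi(v\mid\xi^a_{J^c}).
\end{equation}
If the cut carries little information, a typical $v$ is compatible with a sizeable fraction of all boundary conditions.
Then $\rho_J$ is at least a polynomial fraction of $\pi_J$ at typical points, although the two may be far apart in total variation.

\paragraph{Self-normalization.}
Each term of \eqref{eq:rho} involves the unknown constant $Z_J(\xi^a_{J^c})$.
We estimate it from the populations of the two children of $J$, and then resample from those same populations.
Every collocation point thus receives exactly a $1/n$ share of the resampling probability, whether or not its constant was estimated well.
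The weights of the surviving particles are adjusted so that the population remains an unbiased estimate of Lebesgue measure.

\paragraph{The algorithm.}
At the leaves we use known positive probability densities $g_1,\dots,g_d$ on $\R$.
The procedure is summarized in Algorithm~\ref{alg}.
It makes at most $dnN^2$ evaluations of $\mu$, with $O(d)$ further operations per evaluation.

\begin{algorithm}[t]
\caption{: Crossover Sampler}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Unnormalized density $\mu$, tree $\cT$, collocation points $\xi^1,\dots,\xi^n$, proposals $g_1,\dots,g_d$, population size $N$.
\FOR{each leaf $\{i\}$}
\STATE Draw i.i.d. $v^1,\dots,v^N\sim g_i$ and set $M_{\{i\}}:=\frac1N\sum_{k}\delta_{v^k}/g_i(v^k)$.
\ENDFOR
\FOR{each inner node $J$ with children $A,B$, children before parents}
\STATE Form all pairs: $\wM_J:=M_A\otimes M_B$.
\STATE For $a=1,\dots,n$, compute $\hZ_{J,a}:=\int\mu(v,\xi^a_{J^c})\,\wM_J(\mathrm{d}v)$.
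\STATE Set $h_J(v):=\frac1n\sum_{a}\mu(v,\xi^a_{J^c})/\hZ_{J,a}$, so that $h_J\wM_J$ is a probability measure.
\STATE Draw i.i.d. $v^1,\dots,v^N\sim h_J\wM_J$ and set $M_J:=\frac1N\sum_k\delta_{v^k}/h_J(v^k)$.
\ENDFOR
\STATE Set $M:=M_A\otimes M_B$, where $A,B$ are the children of the root.
\RETURN $\hZ:=M(\mu)$, the weighted sample $\hpi:=\mu M/\hZ$, and a draw $\hX\sim\hpi$.
\end{algorithmic}
\end{algorithm}

\subsection{Solving Log-density FPE}\label{sec:solve}

To evaluate the solution of \eqref{eq:fpe} at $(y,t)$ with $t>0$, we run Algorithm~\ref{alg} on
\[
\mu^y(x):=\mu(x)k_t(y\mid x),\qquad g_i^y(s)\propto g_i(s)\,\cN(y_i;\alpha_ts,\sigma_t^2),
\]
with the original tree and collocation points.
Let $\hZ^y$ and $\hpi^y$ be its outputs, and put $\zeta(x):=(\alpha_tx-y)/\sigma_t$.
For a truncation radius $\Gamma$, we return
\begin{equation}\label{eq:est}
\widehat u_t(y):=\log\hZ^y,\qquad \widehat s_t(y):=\sigma_t^{-1}\,\hpi^y\big(\zeta\,\one\{\|\zeta\|\les\Gamma\}\big).
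\end{equation}

\section{Theoretical Guarantees}

\paragraph{Notations.}
Define $\rho_J$ by \eqref{eq:rho} at inner nodes, and set $\rho_{\{i\}}:=g_i$ at leaves.
For $L\ges1$, let
\begin{equation}\label{eq:G}
G_L:=\big\{x:\ \pi(x_J\mid x_{J^c})\les L\,\rho_J(x_J)\ \text{ for every non-root }J\in\cT\big\}.
\end{equation}

\subsection{Approximation Error for Fixed Collocation Points}

Our first result makes no assumption on the target or on the collocation points.
The proof is in Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
Fix any $\xi^1,\dots,\xi^n\in\R^d$ and $L\ges1$, and let
\[
\cE:=2\pi(G_L^c)+2d\sqrt{Ln/N}.
\]
Then the outputs of Algorithm~\ref{alg} satisfy
\[
\E\hZ=Z,\qquad \E\big|\hZ/Z-1\big|\les\cE,\qquad \TV\big(\pi,\Law(\hX)\big)\les\cE/2.
\]
Moreover, $\E\|\hpi(\phi)-\pi(\phi)\|\les2\cE$ for every measurable $\phi:\R^d\to\R^p$ with $\|\phi\|\les1$.
\end{theorem}

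\begin{remark}
The theorem does not assert that the estimates $\hZ_{J,a}$ are accurate.
A collocation point may lie in an irrelevant local minimum whose conditionals are intractable.
Such a point costs its $1/n$ share of the particles and has no other effect on the bound.
\end{remark}

\subsection{Convergence of Crossover Sampler}

We now give conditions under which $G_L$ carries almost all of the mass.
They involve parameters $K,R\ges1$ and a tolerance $\delta$.

\begin{assumption}[Area law]\label{as:area}
For every inner node $J$, $\ \pi\{x:\iota_J(x)>\log K\}\les\delta$.
\end{assumption}

\begin{assumption}[One-dimensional proposals]\label{as:leaf}
For every $i$, $\ \pi\{x:\pi(x_i\mid x_{\{i\}^c})>Kg_i(x_i)\}\les\delta$.
\end{assumption}

\begin{assumption}[Boundary coverage]\label{as:cover}
For every inner node $J$ there is a measurable map $S_J$ on $\R^{J^c}$ such that $\pi(v\mid z)$ is a measurable function of $(v,S_J(z))$, and
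\[
\pi\{x:S_J(x_{J^c})\in E\}\les R\,\nu\{x:S_J(x_{J^c})\in E\}+\delta\quad\text{for all measurable }E.
\]
\end{assumption}

By Markov's inequality, Assumption~\ref{as:area} holds with $K=e^{I}/\delta$ if the R\'enyi information $\log\E_\pi e^{\iota_J}$ is at most $I$ at each inner node.
So $I=O(\log d)$ gives polynomial $K$.

Assumption~\ref{as:leaf} only asks for a rough scale for each coordinate.
Let
\begin{equation}\label{eq:g}
g(s):=\tfrac12(1+|s|)^{-2}.
\end{equation}
If $\mu$ is $C^1$ with $\E_\pi|\partial_i\log\mu|\les B$ and $\E_\pi|x_i|\les D$, then $g_i(s)=g(s/D)/D$ satisfies the assumption with $K=18BD/\delta^3$ (Appendix~\ref{app:examples}).

With $S_J(z)=z$, Assumption~\ref{as:cover} follows from the density ratio bound $\pi\les R\nu$ on a set of probability $1-\delta$.
This is the kind of bound assumed by \citet{shi2024}.
Our assumption can be exponentially weaker.
For a Markov chain and $J=\{1,\dots,j\}$ one may take $S_J=x_{j+1}$, so that only one-dimensional marginals have to be covered.
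In Example~\ref{ex:fail} one may take $S_J$ constant, so that $R=1$.
The algorithm does not need to know $S_J$.

The following is our main theorem.
It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $0<\eps<1$, and suppose that Assumptions~\ref{as:area}--\ref{as:cover} hold with $\delta=\eps/(36d)$.
Run Algorithm~\ref{alg} with
\[
n=\big\lceil16KR\log(1/\delta)\big\rceil,\qquad N=\big\lceil64\,d^2KRn/\eps^2\big\rceil,
\]
which takes $\widetilde O(d^5K^5R^5/\eps^4)$ evaluations of $\mu$.
Then
\[
\E_\xi\TV\big(\pi,\Law(\hX\mid\xi)\big)\les\eps/2,\qquad \E\big|\hZ/Z-1\big|\les\eps.
\]
For every finite measurable partition $E_1,\dots,E_p$ of $\R^d$, the mixing proportions $w_j=\pi(E_j)$ and their estimates $\widehat w_j=\hpi(E_j)$ satisfy $\E\|\widehat w-w\|\les2\eps$.
\end{theorem}

The first bound is conditional on the collocation points.
One set of $\widetilde O(KR)$ points can therefore be reused for any number of independent runs.
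Nothing in the theorem refers to the number of modes or to the barriers between them.
Its proof, like that of Theorem~\ref{thm:fixed}, applies to any product of $\sigma$-finite measure spaces, and in particular to spin systems.

\subsection{Approximation Error for Log-density FPE}

The same hypotheses, imposed only at time $0$, give the solution of \eqref{eq:fpe} at every later time.
The proof is in Appendix~\ref{app:fpe}.

\begin{theorem}\label{thm:fpe}
Under the assumptions of Theorem~\ref{thm:main}, keep the same $n$ and take
\[
N=\big\lceil64\,d^2KRn^2/(\delta\eps^2)\big\rceil,\qquad \Gamma^2=4d+8\log(1/\eps).
\]
For any $t>0$, let $Y\sim p_t$ be independent of the collocation points.
Then the estimates \eqref{eq:est} take $\widetilde O(d^7K^7R^7/\eps^6)$ evaluations of $\mu$ and satisfy
\[
\E\Big|e^{\widehat u_t(Y)-u_t^*(Y)}-1\Big|\les\eps,\qquad
\E\big\|\widehat s_t(Y)-\nabla\log p_t(Y)\big\|^2\les\frac{9\,\Gamma^2\eps}{\sigma_t^2}.
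\]
\end{theorem}

The error in the log-density includes the additive constant, and its bound is uniform in $t$.
The score error is measured in $L^2(p_t)$, the norm used in convergence results for diffusion samplers.

\subsection{Necessity of the Dependence on Information and Coverage}

The next theorem is proved in Appendix~\ref{app:lower}.
There an evaluation may also return all derivatives of $\mu$ at the query point.

\begin{theorem}\label{thm:lower}
Let $m\ges16$ be an integer and $R\ges2$.
There is a family of pairs $(\mu,\nu)$, with $\mu$ smooth and $\pi\les R\nu$, that satisfy Assumptions~\ref{as:area}--\ref{as:cover} for every tree with $K=4m$, $\delta=0$ and $g_i=g$, and have the following properties.
Consider any algorithm that uses $n$ collocation points and $Q$ evaluations, where $Q+1\les2^d/(600m)$.
\begin{enumerate}
\item[(a)] If $n\les R\sqrt m/10$, then $\E|\hZ/Z-1|>0.1$ for some pair, and $\TV(\pi,\Law(\hX))>0.1$ for some pair.
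\item[(b)] If $n\les Rm/10$, then $\E_\xi\TV(\pi,\Law(\hX\mid\xi))>0.4$ for some pair.
\end{enumerate}
\end{theorem}

By part (b), the number of collocation points in Theorem~\ref{thm:main} is optimal up to the factor $\log(1/\delta)$.
By part (a), even a single sample has a cost that is exponential in the cut information $\log K$.
Thus, for polynomial $R$, logarithmic cut information is exactly the range in which a polynomial worst-case guarantee is possible.

\section{Examples}\label{sec:examples}

We now check the area law for standard targets.
Say that $\pi$ has a \emph{$(C,r,\eta)$-envelope} at $J$, where $C\ges1$ and $0<\eta<1$, if there is a probability density
\[
q(x)=\sum_{h=1}^ra_h(x_J)\,b_h(x_{J^c})\qquad\text{with}\qquad\int(\pi-Cq)_+\les\eta .
\]
Here $a_h$ and $b_h$ are real integrable functions of either sign.
At a leaf $J=\{i\}$ we also require that the marginal $q_{\{i\}}$ is at most $Cg_i$.
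The envelope may depend on $J$, and the algorithm never uses it.

\begin{proposition}\label{prop:env}
If $\pi$ has a $(C,r,\eta)$-envelope at every non-root node, then Assumptions~\ref{as:area} and~\ref{as:leaf} hold with $K=4C^3r/\eta^3$ and $\delta=5\eta$.
\end{proposition}

Theorems~\ref{thm:main} and~\ref{thm:fpe} use $\eta=\eps/(180d)$.
So $K$ is polynomial in $d/\eps$ whenever $C$ and $r$ are polynomial in $d/\eta$.
Below we take $g_i=g$ from \eqref{eq:g}.
The computations are in Appendix~\ref{app:examples}.

\paragraph{Gaussian mixtures and Double-well.}
A mixture of $k$ product densities is its own envelope at every block, with $r=k$ and any $C$ such that $\pi_{\{i\}}\les Cg$ for all $i$.
This covers Gaussian mixtures with diagonal covariances.
Assumption~\ref{as:cover} holds whenever $\nu$ is a mixture that gives each component weight at least $1/R$.
The Double-well target is a product, so $r=1$ and $C=O(1)$, and every $\nu$ works with $R=1$.
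This remains true when all $d$ coordinates are double wells.

\paragraph{Hidden Markov models.}
The output law of a hidden Markov model with $k$ states, or any density in tensor-train format with rank $k$, has rank at most $k$ at the blocks $\{1,\dots,j\}$ and at most $k^2$ at the leaves.
Any target within total variation distance $\eta$ of such a density $q$ has a $(C,k^2,\eta)$-envelope on this tree, provided that $q_{\{i\}}\les Cg$ for all $i$.

\paragraph{Funnel.}
The density $\cN(x_1;0,9)\prod_{i=2}^d\cN(x_i;0,e^{x_1})$ of \citet{neal2003} has an envelope at every block with $C=O(1/\eta)$ and $r=O(d\sqrt{\log(2/\eta)})$.

\paragraph{Rings.}
Let $\pi$ be rotation invariant.
Suppose that the density of $\|x\|$ is at most $B$, and that $\|x\|\in[1/D,D]$ with probability at least $1-\eta$, where $D\ges2$.
Then $\pi$ has an envelope at every block with $r=O(d\log D)$ and $C=O(BDr+D\sqrt d)$, whatever the number and weights of the rings.

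\paragraph{Closure properties.}
Each benchmark above could be handled by a method written for it.
The strength of the area law is that it survives the following operations.
\begin{enumerate}
\item \emph{Mixtures.} A mixture of $k$ targets with $(C,r,\eta)$-envelopes at $J$ has a $(C,kr,\eta)$-envelope at $J$.
\item \emph{Products.} Take any number of independent targets on disjoint groups of at least two coordinates, each with $(C,r,\eta)$-envelopes on its own tree.
Join the trees in any way.
The product has envelopes with the same parameters.
Assumption~\ref{as:cover} holds as soon as it holds for each factor and the corresponding marginal of $\nu$.
\item \emph{Perturbations.} Multiplying $\mu$ by an arbitrary measurable function with values in $[1,H]$ turns a $(C,r,\eta)$-envelope into an $(HC,r,H\eta)$-envelope.
\end{enumerate}
For instance, the class contains products of $d/2$ planar Rings targets, which have exponentially many curved modes.
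It also contains mixtures of polynomially many such products, multiplied by an arbitrary factor between $1$ and $d$.

\section{Conclusion}

Wrongly weighted samples and density evaluations suffice for polynomial-time sampling whenever the target obeys an area law on a known tree.
They also suffice for computing the mixing proportions, the normalizing constant, and the solution of the log-density FPE.
The cost is governed by the information shared across cuts, and the number of modes plays no role.
For the design of benchmarks, this means that making the usual targets higher-dimensional or more multimodal does not take them out of this tractable class.
Appendix~\ref{app:limits} describes what is not covered.

\appendix

\section{Proofs}

We will repeatedly use the following consequence of Markov's inequality.
If $X$ has density $p$, and $q\ges0$ satisfies $\int q\les1$, then
\begin{equation}\label{eq:markov}
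\PP\{q(X)>p(X)/\eta\}\les\eta\qquad\text{for all }\eta>0.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

For a leaf $J=\{i\}$, let $\wM_J$ be Lebesgue measure on $\R$ and let $h_J:=g_i$.
Then every non-root node is treated in the same way.
The function $h_J$ is positive, $h_J\wM_J$ is a probability measure, and $M_J=\frac1N\sum_k\delta_{v^k}/h_J(v^k)$ with $v^k$ drawn independently from $h_J\wM_J$.

Call a random measure $W$ \emph{unbiased} if $\E W(f)=\int f(x)\rd x$ for every measurable $f\ges0$.

\begin{lemma}\label{lem:unbiased}
The measures $M_J$ and $\wM_J$ are unbiased.
So is any product of measures $M_J$ over disjoint nodes with Lebesgue measure in further coordinates.
\end{lemma}

\begin{proof}
Given the draws at the nodes strictly below $J$, the mean of $M_J(f)$ is $\wM_J(f)$.
The computation in a subtree uses only the fixed inputs and its own draws, so disjoint subtrees are independent.
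By Tonelli's theorem, a product of independent unbiased measures is unbiased.
The lemma follows by induction from the leaves.
\end{proof}

\begin{lemma}\label{lem:dom}
For each non-root node $J$ there is a random variable $\Lambda_J\ges0$, determined by the draws strictly below $J$, such that $\E\Lambda_J\les n$ and $\rho_J\les\Lambda_Jh_J$ everywhere.
\end{lemma}

\begin{proof}
At a leaf, take $\Lambda_J=1$.
At an inner node, let $Z_a:=Z_J(\xi^a_{J^c})\in(0,\infty]$ and $\Lambda_J:=\sum_a\hZ_{J,a}/Z_a$.
Terms with $Z_a=\infty$ vanish, and the others have mean one by Lemma~\ref{lem:unbiased}.
Moreover,
\[
\rho_J(v)=\frac1n\sum_{a=1}^n\frac{\mu(v,\xi^a_{J^c})}{\hZ_{J,a}}\cdot\frac{\hZ_{J,a}}{Z_a}\les\Lambda_Jh_J(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Lemma~\ref{lem:unbiased} gives $\E\hZ=Z$.
Let $G$ be $G_L$ with the null set removed on which some marginal $\pi_{J^c}(x_{J^c})$ is infinite.
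By \eqref{eq:G} and Lemma~\ref{lem:dom}, for every non-root $J$ and all $(v,z)$,
\begin{equation}\label{eq:key}
(\pi\one_G)(v,z)\les L\Lambda_J\,h_J(v)\,\pi_{J^c}(z).
\end{equation}
Fix $\phi$ with $\|\phi\|\les1$, and put $f:=\pi\one_G\,\phi$.

List the non-root nodes as $J_1,\dots,J_{2d-2}$, with every child before its parent.
Let $W_k$ be the product of the measures $M_J$ over the maximal sets $J$ among $J_1,\dots,J_k$, with Lebesgue measure in the remaining coordinates.
Then $W_0$ is Lebesgue measure and $W_{2d-2}=M$.
Fix $k$ and write $J=J_k$.
We have
\[
W_{k-1}=\wM_J\otimes V,\qquad W_k=M_J\otimes V,
\]
where $V$ is a random measure on $\R^{J^c}$ built from nodes disjoint from $J$.
It is unbiased and independent of $\Lambda_J$.
Define
\[
F(v):=\int f(v,z)\,V(\mathrm{d}z),\qquad \bar F(v):=\int(\pi\one_G)(v,z)\,V(\mathrm{d}z).
\]
Then $\|F\|\les\bar F$ and $\wM_J(\bar F)\les W_{k-1}(\pi)$.
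Integrating \eqref{eq:key} against $V$ gives
\begin{equation}\label{eq:Fbar}
\bar F\les L\Lambda_JV(\pi_{J^c})\,h_J.
\end{equation}

Let $\mathcal F_{k-1}$ be generated by the draws at $J_1,\dots,J_{k-1}$, and let
\[
\Delta_k:=W_k(f)-W_{k-1}(f)=M_J(F)-\wM_J(F).
\]
Given $\mathcal F_{k-1}$, this is the centered average of $N$ independent copies of $F(v)/h_J(v)$ with $v\sim h_J\wM_J$.
By \eqref{eq:Fbar},
\[
\E\big[\|\Delta_k\|^2\mid\mathcal F_{k-1}\big]\les\frac1N\,\wM_J\big(\bar F^2/h_J\big)\les\frac LN\,\Lambda_JV(\pi_{J^c})\,W_{k-1}(\pi).
\]
Apply the conditional Jensen inequality and then Cauchy--Schwarz:
\[
\E\|\Delta_k\|\les\sqrt{\frac LN}\,\Big(\E\big[\Lambda_JV(\pi_{J^c})\big]\Big)^{1/2}\Big(\E W_{k-1}(\pi)\Big)^{1/2}\les\sqrt{\frac{Ln}N}.
\]
In the last step we used the independence of $\Lambda_J$ and $V$, the bound $\E\Lambda_J\les n$, and $\E V(\pi_{J^c})=\E W_{k-1}(\pi)=1$.

Summing over $k$ gives $\E\|M(f)-\int f\|\les2d\sqrt{Ln/N}$.
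Outside $G$, both $\E\|M(\pi\phi\one_{G^c})\|$ and $\|\pi(\phi\one_{G^c})\|$ are at most $\pi(G^c)$.
Hence
\begin{equation}\label{eq:L1}
\E\|M(\pi\phi)-\pi(\phi)\|\les\cE.
\end{equation}
Since $M(\pi)=\hZ/Z$, the choice $\phi=1$ gives $\E|\hZ/Z-1|\les\cE$.

Next, $M(\pi\phi)=M(\pi)\hpi(\phi)$ and $\|\hpi(\phi)\|\les1$, so $\|\hpi(\phi)-M(\pi\phi)\|\les|M(\pi)-1|$.
Together with \eqref{eq:L1}, this gives the bound $2\cE$.
Finally, for any measurable set $E$, unbiasedness gives $\pi(E)=\E[M(\pi)\hpi(E)]$, while $\PP(\hX\in E)=\E\hpi(E)$.
Therefore
\[
\pi(E)-\PP(\hX\in E)\les\E\,(M(\pi)-1)_+=\tfrac12\E|M(\pi)-1|\les\cE/2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:cover}
Under Assumptions~\ref{as:area}--\ref{as:cover}, if $n\ges16KR\log(1/\delta)$, then $\E_\xi\,\pi(G^c_{4KR})\les7d\delta$.
\end{lemma}

\begin{proof}
Let $X\sim\pi$ be independent of the collocation points.
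By Assumption~\ref{as:leaf}, each leaf violates its condition in \eqref{eq:G} with probability at most $\delta$.

Fix an inner node $J$, and put $\ell(v,z):=\pi(v\mid z)/\pi_J(v)$.
Let $P$ and $P'$ be the laws of $S_J(x_{J^c})$ under $\pi$ and $\nu$.
Write the minimum of the measures $P$ and $RP'$ as $\omega P$, with $0\les\omega\les1$.
By Assumption~\ref{as:cover},
\[
P(1-\omega)=\sup_E\,\{P(E)-RP'(E)\}\les\delta.
\]
The function $\ell(v,\cdot)$ depends on $z$ only through $S_J(z)$, and $\ell(v,z)\pi_{J^c}(z)$ is the conditional density of $X_{J^c}$ given $X_J=v$.
Hence
\begin{align*}
c(v):=\E_{\xi\sim\nu}\min\{\ell(v,\xi_{J^c}),K\}
&\ges\frac1R\int\omega(S_J(z))\,\one\{\ell(v,z)\les K\}\,\ell(v,z)\,\pi_{J^c}(z)\rd z\\
&=\frac1R\,\E\big[\omega(S_J(X_{J^c}))\,\one\{\iota_J(X)\les\log K\}\,\big|\,X_J=v\big].
\end{align*}
The last conditional expectation lies in $[0,1]$, and its mean is at least $1-2\delta$ by Assumption~\ref{as:area}.
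By Markov's inequality, $c(X_J)\ges1/(2R)$ except with probability $4\delta$.

Fix $v$ with $c(v)\ges1/(2R)$.
We have
\[
\frac{\rho_J(v)}{\pi_J(v)}\ges\frac1n\sum_{a=1}^n\min\{\ell(v,\xi^a_{J^c}),K\}.
\]
The right side is an average of independent variables in $[0,K]$ with mean $c(v)$.
By the multiplicative Chernoff bound, it is below $c(v)/2$ with probability at most $\exp(-nc(v)/(8K))\les\delta$.
Thus $\pi_J(X_J)\les4R\rho_J(X_J)$ except with probability $5\delta$.
Using Assumption~\ref{as:area} once more,
\[
\pi(X_J\mid X_{J^c})\les K\pi_J(X_J)\les4KR\,\rho_J(X_J)
\]
except with probability $6\delta$.
A union bound over the $d$ leaves and the $d-2$ inner nodes completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the collocation points and apply Theorem~\ref{thm:fixed} with $L=4KR$.
By Lemma~\ref{lem:cover} and the choice of $N$,
\[
\E_\xi\,\cE\les14d\delta+2d\sqrt{4KRn/N}\les\frac\eps2+\frac\eps2.
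\]
This gives the bounds on $\hX$ and $\hZ$.
For the mixing proportions, take $\phi=(\one_{E_1},\dots,\one_{E_p})$, which has norm one.
The number of evaluations is at most $dnN^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fpe}}\label{app:fpe}

\begin{proof}
Let $X\sim\pi$ and $Y\sim k_t(\cdot\mid X)$ be independent of the collocation points.
The normalizing constant of $\mu^y$ is $e^{u_t^*(y)}$, and its normalization $\pi^y$ is the law of $X$ given $Y=y$.
Let $\rho_J^y$ and $G^y_L$ be the objects \eqref{eq:rho} and \eqref{eq:G} for the inputs $\mu^y$ and $g_i^y$.
We first show that $X\in G^Y_{L'}$ with high probability, for $L':=4KRn/\delta$.

The kernel $k_t$ is a product over coordinates.
Write $k_J(y_J\mid v)$ for its factor on $J$, and define
\[
m_J(y_J\mid z):=\int\pi(v\mid z)k_J(y_J\mid v)\rd v,\qquad
\bar m_J(y_J):=\int\rho_J(v)k_J(y_J\mid v)\rd v.
\]
Note that $\int\bar m_J\les1$.
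Whenever $Z_J(z)<\infty$,
\begin{equation}\label{eq:post}
\pi^y(v\mid z)=\frac{\pi(v\mid z)\,k_J(y_J\mid v)}{m_J(y_J\mid z)}.
\end{equation}
At an inner node, $m_J(y_J\mid\xi^a_{J^c})\les n\,\bar m_J(y_J)$ for each $a$.
Averaging \eqref{eq:post} over the collocation points, and dropping those with $Z_J(\xi^a_{J^c})=\infty$, we obtain
\[
\rho_J^y(v)\ges\frac{\rho_J(v)\,k_J(y_J\mid v)}{n\,\bar m_J(y_J)}
\qquad\text{whenever }\rho_J(v)>0.
\]
This also holds at a leaf, by the definition of $g_i^y$.
Combining it with \eqref{eq:post}, almost surely on the event $X\in G_{4KR}$,
\[
\frac{\pi^Y(X_J\mid X_{J^c})}{\rho^Y_J(X_J)}\les4KRn\cdot\frac{\bar m_J(Y_J)}{m_J(Y_J\mid X_{J^c})}.
\]
Given $X_{J^c}$ and the collocation points, $Y_J$ has density $m_J(\cdot\mid X_{J^c})$.
By \eqref{eq:markov}, the last ratio exceeds $1/\delta$ with probability at most $\delta$.
Lemma~\ref{lem:cover} and a union bound over the nodes now give
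\[
\E\,\pi^Y\big((G^Y_{L'})^c\big)=\PP(X\notin G^Y_{L'})\les9d\delta.
\]

Condition on $Y$ and the collocation points, and apply Theorem~\ref{thm:fixed} to $\mu^Y$ with $L=L'$.
The error term has mean at most $18d\delta+2d\sqrt{L'n/N}\les\eps$.
This proves the bound on $\widehat u_t$.

For the score, differentiation under the integral gives $\sigma_t\nabla\log p_t(y)=\pi^y(\zeta)$.
Let $\zeta':=\zeta\,\one\{\|\zeta\|\les\Gamma\}$.
Theorem~\ref{thm:fixed} with $\phi=\zeta'/\Gamma$ gives $\E\|\hpi^Y(\zeta')-\pi^Y(\zeta')\|\les2\Gamma\eps$.
This difference has norm at most $2\Gamma$, so
\[
\E\|\hpi^Y(\zeta')-\pi^Y(\zeta')\|^2\les4\Gamma^2\eps.
\]
The vector $U:=(\alpha_tX-Y)/\sigma_t$ is standard Gaussian, and $\PP(\|U\|>\Gamma)\les2^{d/2}e^{-\Gamma^2/4}\les\eps^2$.
By the Jensen and Cauchy--Schwarz inequalities,
\[
\E\|\pi^Y(\zeta-\zeta')\|^2\les\E\big[\|U\|^2\one\{\|U\|>\Gamma\}\big]\les\sqrt{d(d+2)}\,\eps\les2d\eps.
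\]
Therefore $\sigma_t^2\,\E\|\widehat s_t(Y)-\nabla\log p_t(Y)\|^2\les8\Gamma^2\eps+4d\eps\les9\Gamma^2\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof combines a hidden-needle construction with the birthday bound, both of which are standard.

\begin{proof}
Let $\gamma$ be the standard Gaussian density on $\R^d$.
Let $\beta\les2$ be a smooth probability density with compact support in $(0,1)$.
For $c\in\{1,2\}^d$, put $\beta_c(x):=\prod_i\beta(x_i-c_i)$.
This density is supported in the cube $c+(0,1)^d$, and these $2^d$ cubes are disjoint.
For $b\in\{1,3\}$ and $c^1,\dots,c^{bm}\in\{1,2\}^d$, define
\[
\mu:=\gamma+\frac1m\sum_{j=1}^{bm}\beta_{c^j},\qquad
\nu:=\Big(1-\frac1R\Big)\gamma+\frac1{Rbm}\sum_{j=1}^{bm}\beta_{c^j}.
\]
Then $Z=1+b$ and $\pi\les R\nu$.

The target is a mixture of product densities with weights at least $1/(4m)$.
The conditional $\pi(\cdot\mid z)$ on a block is a convex combination of the marginals of the components, and each of these is at most $4m\,\pi_J$.
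At a leaf, each of them is at most $64g\les4mg$.
So the assumptions hold with $K=4m$ and $\delta=0$.

Now draw the $c^j$ independently and uniformly.
It suffices to prove the bounds on average over this draw.
Call an index $j$ \emph{seen} if some collocation point was drawn from the $j$th bump of $\nu$.
Let $\mu'$ be $\mu$ with the unseen bumps deleted, and run the algorithm on $\mu'$ with the same collocation points and internal randomness.
The unseen $c^j$ are uniform and independent of this run.
So the probability that one of its $Q$ queries or its output lies in the cube of an unseen index is at most
\begin{equation}\label{eq:miss}
3m(Q+1)2^{-d}\les1/200.
\end{equation}
Outside this event, the runs on $\mu$ and $\mu'$ coincide.

(a) Two collocation points use the same index with probability at most $n^2/(2R^2m)\les1/200$.
Consider the experiment in which every non-Gaussian collocation point receives its own independent uniform cube.
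It does not depend on $b$, and it can be coupled with $(\xi,\mu')$ so that they agree unless an index repeats.
Together with \eqref{eq:miss}, this shows that the laws of the output for $b=1$ and $b=3$ are within total variation distance $0.02$.

Suppose that $\E|\hZ/Z-1|\les0.1$ for all pairs.
By Markov's inequality, $\PP(\hZ\ges3)$ is at most $0.2$ for $b=1$ and at least $0.6$ for $b=3$, which is a contradiction.
Next, the box $[1,3]^d$ has Gaussian measure at most $0.03$.
So its $\pi$-probability is at most $0.515$ for $b=1$ and at least $0.75$ for $b=3$.
If the sampling error were at most $0.1$ for all pairs, the probabilities that $\hX$ lies in the box would differ by at least $0.035$.
This is again a contradiction.

(b) Take $b=1$, and let $E$ be the union of the cubes of the unseen indices.
The expected number of seen indices is at most $n/R\les m/10$, so $\E\pi(E)\ges0.45$.
By \eqref{eq:miss}, $\PP(\hX\in E)\les1/200$.
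Given $\mu$ and the collocation points, the internal randomness of the algorithm is independent of $E$.
Hence the mean of $\TV(\pi,\Law(\hX\mid\xi))$ is at least $0.45-0.005>0.4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:env} and Details of the Examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:env}]
Fix a non-root node $J$ with envelope $q$.
The conditional expectation operator $\psi\mapsto\E_q[\psi(x_J)\mid x_{J^c}]$ is a contraction from $L^2(q_J)$ to $L^2(q_{J^c})$.
It maps bounded functions, which are dense, into the span of the $r$ functions $b_h/q_{J^c}$.
So it has rank at most $r$, and its squared Hilbert--Schmidt norm satisfies
\[
\int\frac{q^2}{q_J\,q_{J^c}}\les r.
\]
By Markov's inequality, the set $\{q>2Cr\eta^{-1}q_Jq_{J^c}\}$ has $q$-probability at most $\eta/(2C)$.
Its intersection with $\{\pi\les2Cq\}$ therefore has $\pi$-probability at most $\eta$.
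On $\{\pi>2Cq\}$ we have $\pi\les2(\pi-Cq)$, so this set has $\pi$-probability at most $2\eta$.
Hence, outside $\pi$-probability $3\eta$,
\[
\pi\les4C^2r\eta^{-1}\,q_J\,q_{J^c}.
\]
By \eqref{eq:markov}, each of the bounds $q_{J^c}\les\pi_{J^c}/\eta$ and $q_J\les\pi_J/\eta$ fails with probability at most $\eta$.
This proves Assumption~\ref{as:area}.
At a leaf, use $q_{\{i\}}\les Cg_i$ in place of the second bound to obtain Assumption~\ref{as:leaf}.
\end{proof}

\paragraph{One-dimensional proposals.}
A $C^1$ probability density $p$ on $\R$ satisfies $\sup p\les\frac12\int|p'|$.
Thus $\E_\pi\sup_s\pi(s\mid x_{\{i\}^c})\les B/2$, and $\pi(x_i\mid x_{\{i\}^c})\les B/\delta$ except with probability $\delta/2$.
Also $|x_i|\les2D/\delta$ except with probability $\delta/2$, and then $g(x_i/D)/D\ges\delta^2/(18D)$.
This gives $K=18BD/\delta^3$.
Below we use the elementary bound
\begin{equation}\label{eq:gauss}
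\cN(s;0,\tau^2)\les2(\tau+\tau^{-1})\,g(s),
\end{equation}
which follows from $(1+|s|)^2\les2(1+s^2)$.

\paragraph{Funnel.}
Assume $\eta\les1/2$ and let $T:=\lceil3\sqrt{2\log(2/\eta)}\rceil$, so that $\pi\{|x_1|>T\}\les\eta$.
Divide $[-T,T]$ into $r=2Td$ intervals $I_h$ of length $1/d$, with right endpoints $w_h$.
Let $q$ be the normalization of
\[
\sum_{h=1}^r\cN(x_1;0,9)\,\one\{x_1\in I_h\}\prod_{i=2}^d\cN(x_i;0,e^{w_h}),
\]
whose total mass lies in $[1/2,1]$.
For $w\les w'$ we have $\cN(s;0,e^w)\les e^{(w'-w)/2}\cN(s;0,e^{w'})$.
Hence $\pi\les e^{1/2}q$ on $\{|x_1|\les T\}$.
By \eqref{eq:gauss}, all one-dimensional marginals of $q$ are at most $\max\{14,4e^{T/2}\}\,g$, and $e^{T/2}=O(1/\eta)$.

\paragraph{Rings.}
Let $q$ be the uniform mixture of $\cN(0,\tau_h^2I_d)$ with $\tau_h^2=e^{h/d}/d$, over the integers $|h|\les2d\log D+1$.
Let $r$ be the number of components.
For $s\in[1/D,D]$, choose $h=\lceil2d\log s\rceil$, so that $w:=s^2/\tau_h^2\in[de^{-1/d},d]$.
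Under the $h$th component, the density of $\|x\|$ at $s$ is
\[
\frac2s\cdot\frac{(w/2)^{d/2}e^{-w/2}}{(d/2-1)!}\ges\frac{2e^{-1/2}}s\cdot\frac{(d/2)^{d/2}e^{-d/2}}{(d/2-1)!}\ges\frac{c_0}{D},
\]
where the factorial is the gamma function and $c_0>0$ is an absolute constant given by Stirling's formula.
Both $\pi$ and $q$ are rotation invariant, so $\pi\les(BDr/c_0)\,q$ on $\{1/D\les\|x\|\les D\}$.
By \eqref{eq:gauss}, the one-dimensional marginals of $q$ are $O(D\sqrt d)\,g$.

\paragraph{Closure properties.}
For a mixture, mix the envelopes with the same weights and use the convexity of $(\cdot)_+$.
For a product, consider first a node strictly inside one group.
Multiply the envelope of that factor by the other factors, and keep the map $S_J$ of that factor.
Every other node is a union of groups.
There $\pi$ itself has rank one, and $S_J$ can be taken constant.
For a perturbation, the new target is at most $H\pi$.

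\section{Limitations}\label{app:limits}

The tree is an input.
For mixtures of products, Funnel and Rings any tree works, but we do not know how to find a good tree when it is hidden.
The area law also depends on the coordinates.
It excludes, for example, Gaussians whose dense covariance creates information of order $d$ across every balanced cut.
Assumption~\ref{as:area} is a tail bound, and a bound on Shannon information alone does not give polynomial $K$.
Modes that the collocation points do not cover, in the sense of Assumption~\ref{as:cover}, can be missed, and Theorem~\ref{thm:lower} shows that this is unavoidable.
Theorem~\ref{thm:fpe} computes the solution of the FPE one point at a time, and it makes no claim about the training of a network.
Finally, the exponents in our evaluation counts are large and have not been optimized, and we report no numerical experiments.

\end{document}
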